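# The limits of Falmagne's theorem for random partial orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Falmagne (1978) describes the choice probabilities induced by the $n!$ rankings of $n$ alternatives with only $2^{O(n)}$ affine inequalities. We ask how far such a compression can go when preferences are partial orders and a subject reports, from every menu, all maximal alternatives. Call a class of partial orders *concise* when its prediction range has an affine description with $2^{O(n)}$ inequalities, auxiliary variables being allowed. We prove that a concise class closed under relabeling and deletion of alternatives has at most $n^{O(n)}$ members on $n$ alternatives. Without the closure assumption the bound is $2^{O(n^{3/2})}$. Both bounds are attained, up to the constant in the exponent. They follow from a partition theorem valid for every family of bipartite graphs. Among the classes defined by one forbidden suborder, the concise ones are exactly the class of empty relations and the classes of linear, weak and interval orders, whose flow polytopes Doignon and Saito (2023) study. For the class of all partial orders, the minimum number of inequalities is $2^{\Theta(n^2)}$.

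## 1 Introduction

In the random ordering model of Block and Marschak (1960), a subject draws a ranking of $n$ alternatives and selects the best element of the menu offered. The predictions form a polytope with $n!$ vertices. Falmagne (1978) shows that $n2^{n-1}$ inequalities describe it, and Fiorini (2004) explains why: in suitable coordinates, it is the flow polytope of a network on the subsets of alternatives.

Any random preference model can be tested by listing its preferences and searching for a mixture that fits the data (McFadden and Richter, 1990; Kitamura and Stoye, 2018). A theorem like Falmagne's removes the need for the list. In economics, Barberá and Pattanaik (1986) allow for indifference, and Kono, Saito and Sandroni (2023) for unobservable alternatives. Chang, Saito and Zhu (2026) obtain large computational gains by replacing the list with inequalities or flows.

In psychology, Davis-Stober, Doignon, Fiorini, Glineur and Regenwetter (2018) construct networks for weak orders, interval orders and semiorders. The first two have $2^{O(n)}$ arcs. Doignon and Saito (2023) analyze the vertices and facets of the resulting flow polytopes, side by side with those of Falmagne's polytope.

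These constructions proceed one class of preferences at a time, and leave open which classes admit one. The question matters in particular for incomplete preferences (Eliaz and Ok, 2006). We address it for partial orders, assuming that all menus are observed and that the subject reports all maximal alternatives. There are then $3^n-2^n$ choice probabilities. A class is *concise* when polynomially many inequalities in this number, possibly involving auxiliary variables, describe its predictions.

Our main result (Theorem 5.4) concerns hereditary classes, those closed under relabeling and deletion of alternatives. A concise hereditary class has at most $n^{O(n)}$ members on $n$ alternatives. Thus, up to the constant in the exponent, Falmagne's theorem already treats as many preferences as any such theorem can. If a hereditary class has at least $2^{n^{1+\varepsilon}}$ members for infinitely many $n$, then for infinitely many $n$ every description needs a fixed power of the number of members. For arbitrary collections of partial orders, the largest size compatible with $2^{O(n)}$ inequalities is $2^{\Theta(n^{3/2})}$ (Theorem 5.2 and Example 5.3).

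Having $n^{O(n)}$ members does not suffice for conciseness, and we do not classify all hereditary classes. We do classify those defined by one forbidden suborder (Theorem 7.1): apart from empty relations, only linear, weak and interval orders are concise. Under the Exponential Time Hypothesis, the remaining such classes have no polynomial-time test of any kind.

Known lower bounds on extended formulations mostly concern specific problems (Fiorini, Massar, Pokutta, Tiwary and de Wolf, 2015; Göös, Jain and Watson, 2018; Kothari and Lin, 2026). For their four order polytopes, Davis-Stober et al. (2018) derive the bound $(3/2)^{\lfloor n/2\rfloor}$, which is compatible with conciseness. Here we must handle a family of which nothing is known except the sizes of its restrictions. We take parity inequalities from Göös, Jain and Watson (2018) and a test function from Grigoriev (2001). The idea of splitting rectangles comes from Göös, Lovett, Meka, Watson and Zuckerman (2016), Kothari, Meka and Raghavendra (2017), and Göös, Pitassi and Watson (2017). Their splittings work on Cartesian products of blocks. The new ingredient in Section 4 is a system of adaptive node weights, which allows one side of the rectangle to be an arbitrary family of graphs.

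## 2 Basic Definitions and Results

Logarithms are in base $2$, and $\mathbb N$ contains $0$. The bracket $[\,\cdot\,]$ equals $1$ when the enclosed statement holds and $0$ otherwise.

### 2.1 Polytopes

An *extended formulation* of a polytope $\mathcal P$ is a system of affine equations and inequalities whose solution set is mapped onto $\mathcal P$ by an affine mapping. The *extension complexity* $\operatorname{xc}\mathcal P$ is the least number of inequalities in such a system. It is at most the number of vertices, and it does not increase when we pass to a face or to an affine image.

The *nonnegative rank* of a matrix is the least number of nonnegative matrices of rank one that sum to it. We use two known results.

**Theorem 2.1** (Yannakakis, 1991). *Take finitely many points of a polytope $\mathcal P$ and finitely many affine functions that are nonnegative on $\mathcal P$. The matrix of values of the functions at the points has nonnegative rank at most $1+\operatorname{xc}\mathcal P$.*

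**Theorem 2.2** (Kaibel and Weltge, 2015). *Let $A,B\subseteq\{0,1\}^d$ satisfy $a\cdot b\neq1$ for all $(a,b)\in A\times B$. Then at most $2^d$ pairs in $A\times B$ satisfy $a\cdot b=0$.*

### 2.2 Partial orders

A *partial order* $R$ on a set $\mathcal C$ of $n$ alternatives is an irreflexive, transitive relation. We read $i\,R\,j$ as "$i$ is preferred to $j$". The *successor set* and the *predecessor set* of $i$ are
$$iR:=\{j : i\,R\,j\},\qquad Ri:=\{j : j\,R\,i\}.$$
A *suborder* is the restriction of $R$ to a subset. In the *disjoint union* $R+R'$, no alternative of one summand is comparable with an alternative of the other.

A class $\mathcal K$ of partial orders is *hereditary* when it is closed under isomorphism and under taking suborders. We assume that it has members of every size, and write $\mathcal K_n$ for its members on $\{1,\dots,n\}$.

An order is *$H$-free* when none of its suborders is isomorphic to $H$. Write $\mathbf k$ for the chain with $k$ elements. The $(\mathbf 1+\mathbf 1)$-free orders are the linear orders, the $(\mathbf 2+\mathbf 1)$-free ones are the weak orders, and the $(\mathbf 2+\mathbf 2)$-free ones are the interval orders (Fishburn, 1970).

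## 3 The Multiple Choice Polytope of a Collection of Partial Orders

From a nonempty menu $S\subseteq\mathcal C$, a subject with preference $R$ chooses
$$\max\nolimits_R(S):=\{i\in S : Ri\cap S=\varnothing\}.$$
Define the point $p^R$ by
$$p^R(T,S):=[\max\nolimits_R(S)=T],\qquad \varnothing\ne T\subseteq S\subseteq\mathcal C.$$
For a collection $\mathcal G$ of partial orders on $\mathcal C$, the probability distributions on $\mathcal G$ predict exactly the points of the *multiple choice polytope*
$$\mathcal P(\mathcal G):=\operatorname{conv}\{p^R : R\in\mathcal G\}.$$
Keeping only the menus inside a subset $\mathcal C'$ projects $\mathcal P(\mathcal G)$ onto the polytope of the restrictions to $\mathcal C'$.

For a class $\mathcal K$, set $x_{\mathcal K}(n):=\operatorname{xc}\mathcal P(\mathcal K_n)$. The class is *concise* when $x_{\mathcal K}(n)\le2^{O(n)}$. The first examples come from the networks of Fiorini (2004) and Davis-Stober et al. (2018); only the projection has to be adapted.

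**Proposition 3.1.** *The classes of linear orders, weak orders and interval orders are concise. For each of them, membership in $\mathcal P(\mathcal K_n)$ can be decided in time polynomial in the size of the data.*

*Proof.* The unit flows of an acyclic network are the convex combinations of its source–sink paths, and they are described with one inequality per arc. It therefore suffices to give a network with $2^{O(n)}$ arcs and a linear mapping that sends its paths onto the points $p^R$. Linear programming then decides membership.

For weak orders, the nodes are the subsets of $\mathcal C$ and the arcs are the pairs $(X,X')$ with $X\subsetneq X'$. A path from $\varnothing$ to $\mathcal C$ lists the indifference classes from best to worst. We obtain $p(T,S)$ by summing the flow over the arcs with $X\cap S=\varnothing$ and $X'\cap S=T$. For linear orders, keep only the arcs that add one element.

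For interval orders, the nodes are the pairs $(X,Y)$ with $Y\subseteq X\subseteq\mathcal C$. An arc either *opens* an alternative, by adding it to $X$, or *closes* one, by adding it to $Y$. A path from $(\varnothing,\varnothing)$ to $(\mathcal C,\mathcal C)$ defines the relation "$i$ closes before $j$ opens". These relations are exactly the interval orders. The maximal elements of $S$ are those opened before any element of $S$ closes. So $p(T,S)$ is the total flow on the arcs that close an element of $S$ from a node with $Y\cap S=\varnothing$ and $X\cap S=T$. ∎

Our lower bounds start from the fact that choices reveal the distribution of each successor set and of each predecessor set.

**Lemma 3.2.** *Let $i\in\mathcal C$, and let $\varphi$ be a real function on the subsets of $\mathcal C\setminus\{i\}$. There are affine functions whose values at $p^R$ are $\varphi(iR)$ and $\varphi(Ri)$, respectively, for every partial order $R$.*

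*Proof.* Let $S\subseteq\mathcal C\setminus\{i\}$. By transitivity, a unique maximal element is preferred to all other elements of the menu. Hence
$$[S\subseteq iR]=p^R(\{i\},S\cup\{i\}),\qquad [S\cap Ri=\varnothing]=\sum_{T\ni i}p^R(T,S\cup\{i\}).$$
By Möbius inversion, the functions $D\mapsto[S\subseteq D]$ span all functions of $D$, and so do the functions $D\mapsto[S\cap D=\varnothing]$. ∎

## 4 A Partition Theorem for Families of Bipartite Graphs

In this section $(V,E)$ is a bipartite graph with $m$ nodes. For $B\subseteq V$, let $E(B)$ be the set of edges with both ends in $B$, and $\delta(B)$ the set of edges with exactly one end in $B$. We abbreviate $\delta(\{i\})$ to $\delta(i)$. For a vector $w$ indexed by $V$, we write $w(B):=\sum_{i\in B}w_i$.

Let $\mathcal Z\subseteq\{0,1\}^E$ be nonempty, and let $\mathcal Z[B]$ be the set of restrictions of its members to $E(B)$. For $\alpha,z\in\{0,1\}^E$ and $\beta\in\{0,1\}^V$ with $\beta(V)$ odd, define $\sigma\in\{0,1\}^V$ by
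$$\sigma_i\equiv\beta_i+\sum_{e\in\delta(i)}\alpha_ez_e\pmod 2 .$$
Summing over $i\in B$ gives
$$\sigma(B)\equiv\beta(B)+\sum_{e\in\delta(B)}\alpha_ez_e\pmod 2. \tag{1}$$
In particular $\sigma(V)$ is odd, so $\sigma(V)\ge1$. The *parity matrix* of $\mathcal Z$ has a row for each $(\alpha,\beta)$, a column for each $z\in\mathcal Z$, and entries $\sigma(V)-1$.

**Theorem 4.1.** *There is an absolute constant $c_0$ with the following property. Let $m\ge2$ and $r\ge1$, and suppose that the parity matrix of $\mathcal Z$ has nonnegative rank at most $r$. Then $V$ has a partition $\mathcal B$ into sets of at most $2m/3$ nodes such that*
$$\log|\mathcal Z|\;\le\;\sum_{B\in\mathcal B}\log|\mathcal Z[B]|\;+\;c_0\Big(\log r+\sum_{B\in\mathcal B}|B|\log\frac m{|B|}\Big).$$

Thus when $r$ is small, the edges between the parts add little to the size of $\mathcal Z$. The proof needs two lemmas.

### 4.1 Predictable coordinates

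Fix a linear ordering of $E$. Let $X\subseteq\{0,1\}^E$ and $\alpha\in X$. Among the members of $X$ that agree with $\alpha$ on all edges before $e$, let $\pi_e$ be the proportion that also agree with it on $e$. Then $\prod_e\pi_e=1/|X|$. For $F\subseteq E$, set
$$a_X(\alpha,F):=\sum_{e\in F}\log(2\pi_e).$$
This number measures how much better than a fair coin the set $X$ predicts the coordinates of $\alpha$ in $F$. It can be negative.

**Lemma 4.2.** *Let $X\subseteq\{0,1\}^E$ be nonempty.*

*(i) For $F\subseteq E$ and $u\in\{0,1\}^F$,*
$$\frac1{|X|}\sum_{\alpha\in X,\ \alpha|_F=u}2^{-a_X(\alpha,F)}\le2^{-|F|}.$$

*(ii) Let $w\in\mathbb N^V$. Suppose that for each node $i$ with $w_i>0$ there is a set $X_i\supseteq X$ such that $a_{X_i}(\alpha,\delta(i))\ge w_i$ for all $\alpha\in X$. Then $w(V)\le2(|E|-\log|X|)$.*

*Proof.* We generate a random vector one coordinate at a time. To draw a coordinate *according to* a set, copy it from a uniformly chosen member of the set that agrees with the earlier coordinates. If there is no such member, toss a fair coin.

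(i) Set the coordinates in $F$ as in $u$, and draw the others according to $X$. Each $\alpha$ in the sum appears with probability $2^{|F|-a_X(\alpha,F)}/|X|$, and these probabilities total at most $1$.

(ii) Let $V'$ be one side of the bipartite graph. The sets $\delta(i)$, for $i\in V'$, are disjoint. For $i\in V'$ with $w_i>0$, draw the coordinates in $\delta(i)$ according to $X_i$. Use fair coins elsewhere. Each $\alpha\in X$ appears with probability at least $2^{w(V')-|E|}$, so $w(V')\le|E|-\log|X|$. Add the inequalities for the two sides. ∎

For $w,\gamma\in\mathbb N^V$, let
$$X^{w,\gamma}:=\{\alpha\in X : a_X(\alpha,\delta(i))\ge w_i+10\gamma_i\text{ whenever }\gamma_i>0\}.$$
We call $X$ *regular for $w$* when $|X^{w,\gamma}|\le4^{-\gamma(V)}|X|$ for all $\gamma$. The inequality always holds for $\gamma=0$.

**Lemma 4.3.** *Fix $\beta$. Let $X,Y\subseteq\{0,1\}^E$ be nonempty, with $X$ regular for $w$. Let $B\subseteq V$ and $\theta\ge2|B|$. Suppose that each value of $z|_{\delta(B)}$ occurs for a proportion at most $2^{-w(B)-24\theta}$ of the members $z$ of $Y$. Then the mean of $(-1)^{\sigma(B)}$ over $X\times Y$ has absolute value at most $3\cdot2^{-\theta}$.*

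*Proof.* Draw $\alpha$ uniformly from $X$, and abbreviate $a_X(\alpha,F)$ to $a(F)$. Define
$$\gamma_i:=\max\{0,\lfloor(a(\delta(i))-w_i)/10\rfloor\}\quad\text{for }i\in B,$$
and $\gamma_i:=0$ elsewhere. By regularity, each value of the random vector $\gamma$ has probability at most $4^{-\gamma(V)}$. Hence the expectation of $2^{\gamma(V)}$ is at most $(\sum_{k\ge0}2^{-k})^{|B|}=2^{|B|}$. Summing Lemma 4.2(i) over $u$ shows that $2^{-a(E(B))}$ has expectation at most $1$.

Call $\alpha$ *good* when $\gamma(V)\le|B|+\theta$ and $a(E(B))\ge-\theta$. By Markov's inequality, $\alpha$ fails to be good with probability at most $2\cdot2^{-\theta}$. For good $\alpha$,
$$a(\delta(B))=\sum_{i\in B}a(\delta(i))-2a(E(B))\le w(B)+10(2|B|+\theta)+2\theta\le w(B)+22\theta .$$

Let $\nu(u)$ be the probability that $\alpha$ is good and $\alpha|_{\delta(B)}=u$. Lemma 4.2(i) gives
$$\nu(u)\le2^{w(B)+22\theta-|\delta(B)|}.$$
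Let $\mu$ be the distribution of $z|_{\delta(B)}$ for $z$ uniform in $Y$. The matrix $((-1)^{u\cdot v})_{u,v}$ has orthogonal rows and operator norm $2^{|\delta(B)|/2}$. By (1), the contribution of the good $\alpha$ to the mean has absolute value at most
$$2^{|\delta(B)|/2}\,\|\nu\|_2\,\|\mu\|_2\le\big(2^{|\delta(B)|}\max\nu\,\max\mu\big)^{1/2}\le2^{-\theta}.$$
The other $\alpha$ contribute at most $2\cdot2^{-\theta}$. ∎

### 4.2 Proof of Theorem 4.1

For $m=2$ the partition into singletons works, so assume $m\ge3$. Set
$$\lambda:=m+\log(rm),\qquad \theta(B):=\log\binom m{|B|}+\frac{12\lambda|B|}m .$$
Note that $2^\lambda\ge24$ and $\theta(B)\ge12|B|$.

**Step 1: a rectangle with negative mean.** Define
$$\psi:=\sum_{S\subseteq V,\ |S|<m/2}(-1)^{\sigma(S)},$$
so that $|\psi|\le2^m$. Draw $\alpha$, $\beta$ and $z\in\mathcal Z$ uniformly and independently. Then $\sigma$ is uniform among the vectors with odd sum. The expectation of $(-1)^{\sigma(S)}$ is $1$ for $S=\varnothing$, is $-1$ for $S=V$, and is $0$ otherwise. As $m\ge3$, both $\psi$ and $\psi\cdot(-1)^{\sigma_i}$ have expectation $1$. Therefore $\psi\sigma_i$ has expectation $0$, and
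$$\mathbb E\big(\psi\cdot(\sigma(V)-1)\big)=-1 .$$

Write the parity matrix as a sum of at most $r$ nonnegative products $f(\alpha,\beta)g(z)$, scaled so that $g\le1$ and $f\le m$. One of them satisfies $\mathbb E(\psi fg)\le-1/r$. The functions $f/m$ and $g$ are averages of indicator functions. Averaging also over $\beta$, we find a value of $\beta$, fixed from now on, and sets $X_0\subseteq\{0,1\}^E$ and $Y_0\subseteq\mathcal Z$ such that
$$\mathbb E\big(\psi\,[\alpha\in X_0]\,[z\in Y_0]\big)\le-\frac1{rm}=-2^{m-\lambda}.$$
Consequently
$$|X_0|\ge2^{|E|-\lambda},\qquad |Y_0|\ge2^{-\lambda}|\mathcal Z|,\tag{2}$$
and the mean of $\psi$ over $X_0\times Y_0$ is at most $-2^{m-\lambda}$.

**Step 2: splitting the rectangle.** We partition $X_0\times Y_0$ by successive questions about $(\alpha,z)$. A *state* $(X,Y,U,w)$ consists of the current rectangle $X\times Y$, a set $U\subseteq V$ and weights $w\in\mathbb N^V$. We start from $(X_0,Y_0,V,0)$ and maintain three properties:

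- (a) the members of $Y$ agree on all edges outside $E(U)$;
- (b) for $i\notin U$, the value $\sigma_i$ is constant on $X\times Y$;
- (c) $X$ and $w$ satisfy the assumption of Lemma 4.2(ii).

If $|U|\le2m/3$, the state is *separated* and we stop. Otherwise we apply the first available rule below. If neither is available, the state is *quiet* and we stop.

*Rule 1.* Suppose that $X$ is not regular for $w$. Choose $\gamma\ne0$ with $|X^{w,\gamma}|>4^{-\gamma(V)}|X|$, and test whether $\alpha\in X^{w,\gamma}$. If the test fails, remove $X^{w,\gamma}$ from $X$. If it passes, replace $X$ by $X^{w,\gamma}$ and $w$ by $w+10\gamma$. Property (c) is kept by taking the old $X$ as $X_i$ for each $i$ with $\gamma_i>0$.

*Rule 2.* Suppose that for some nonempty $B\subseteq U$ with $|B|\le|U|/2$, some value of $z|_{\delta(B)}$ occurs on a set $Y'\subseteq Y$ with
$$|Y'|>2^{-w(B)-24\theta(B)}|Y|.$$
Test whether $z\in Y'$. If the test fails, remove $Y'$ from $Y$. If it passes, *detach* $B$: replace $Y$ by $Y'$ and $U$ by $U\setminus B$, and make two *disclosures*. The first splits $Y$ according to $z|_{E(B)}$, into at most $|\mathcal Z[B]|$ pieces. On each piece, the values $\sigma_i$ for $i\in B$ depend on $\alpha$ only. The second splits $X$ according to these values, into at most $2^{|B|}$ pieces. Properties (a) and (b) then hold again.

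Empty rectangles are discarded. The process ends, because each test shrinks the rectangle, shrinks $U$, or increases $w(V)$, and $w(V)\le2|E|$ by (c).

**Step 3: quiet states contribute little.** Consider a quiet state. For $B\subseteq U$, let $b(B)$ be the mean of $(-1)^{\sigma(B)}$ over $X\times Y$. Lemma 4.3 gives $|b(B)|\le3\cdot2^{-\theta(B)}$ when $0<|B|\le|U|/2$. Moreover $|b(B)|=|b(U\setminus B)|$, because the parity of $\sigma(U)$ is constant by (b).

With $I:=V\setminus U$, the mean of $\psi$ over $X\times Y$ equals
$$\sum_{B\subseteq U}b(B)\sum_{J\subseteq I,\ |J|<m/2-|B|}(-1)^{\sigma(J)}.$$
Recall that $|I|<m/3$. For $|B|\le m/6$ the inner sum therefore runs over all $J\subseteq I$, and equals the nonnegative number $\prod_{i\in I}(1+(-1)^{\sigma_i})$. Also
$$\sum_{|B|\le m/6}b(B)\ge1-3\sum_{k\ge1}2^{-12k}>0 .$$
So these sets $B$ make a nonnegative contribution.

For $m/6<|B|<m/2$, both $B$ and $U\setminus B$ have more than $m/6$ nodes, whence $|b(B)|\le3\cdot2^{-2\lambda}$. There are at most $2^m$ pairs $(B,J)$. The mean of $\psi$ over a quiet state is thus at least $-3\cdot2^{m-2\lambda}\ge-\frac18 2^{m-\lambda}$.

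Now draw $(\alpha,z)$ uniformly from $X_0\times Y_0$. By Step 1 and $|\psi|\le2^m$, the process ends in a separated state with probability at least $\frac78 2^{-\lambda}$.

**Step 4: counting along one run.** The *cost* of a test or disclosure is $-\log$ of the proportion of the current rectangle that it retains. For a run of the process, let $B_1,\dots,B_t$ be the detached sets, and define:

- $N$, the number of passed tests;
- $\ell$, the total cost of the failed tests;
- $\rho_Y$, the total cost of the first disclosures minus $\sum_j\log|\mathcal Z[B_j]|$;
- $\rho_X$, the total cost of the second disclosures minus $\sum_j|B_j|$.

A test that passes with conditional probability $q$ multiplies $2^{\ell/2-N}$, on average, by $q/2+\sqrt{1-q}\le1$. For a disclosure into at most $k$ pieces, $2^{\text{cost}}/k$ has conditional expectation at most $1$. Hence each of $2^{\ell/2-N}$, $2^{\rho_X}$ and $2^{\rho_Y}$ has expectation at most $1$ at the end of the process.

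Since $3\cdot2^{-2\lambda}<\frac782^{-\lambda}$, Markov's inequality yields a run that ends in a separated state $(X,Y,U,w)$ and satisfies
$$\ell\le2N+4\lambda,\qquad\rho_X\le2\lambda,\qquad\rho_Y\le2\lambda .$$

Let $\Gamma:=w(V)/10$ for this run. Then $N\le\Gamma+m$, so $\ell\le2\Gamma+6\lambda$. The passed tests of Rule 1 cost at most $2\Gamma$ in total. With (2), we obtain
$$|E|-\log|X|\le\lambda+2\Gamma+\ell+(\rho_X+m)\le4\Gamma+10\lambda .$$
Lemma 4.2(ii) now gives $10\Gamma\le8\Gamma+20\lambda$. Therefore $w(V)\le100\lambda$ and $\ell\le26\lambda$.

Weights never decrease, so the test that detached $B_j$ cost at most $w(B_j)+24\theta(B_j)$. Adding all the costs that affect $Y$, and using (2) again,
$$\log|\mathcal Z|\le\log|Y|+\sum_j\log|\mathcal Z[B_j]|+129\lambda+24\sum_j\theta(B_j).\tag{3}$$
By (a), $|Y|\le|\mathcal Z[U]|$.

Take $\mathcal B:=\{B_1,\dots,B_t,U\}$. All its members have at most $2m/3$ nodes, so $\Sigma:=\sum_{B\in\mathcal B}|B|\log(m/|B|)$ is at least $m/2$. Finally,
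$$\lambda\le\log r+2m,\qquad\sum_j\theta(B_j)\le\Sigma+2m+12\lambda .$$
Substitution in (3) proves the theorem. ∎

## 5 Consequences for the Number of Preferences

Let $\mathcal G$ be a nonempty collection of partial orders on $\mathcal C$. Take two nodes $i^+$ and $i^-$ for each alternative $i$, and an edge $i^+j^-$ for all $i\ne j$. Let $\mathcal Z$ consist of the characteristic vectors of the members of $\mathcal G$. For a set $B$ of nodes, let $\mathcal C_B$ be the set of alternatives with a node in $B$. Let $r_B$ be the larger of $1$ and the nonnegative rank of the parity matrix of $\mathcal Z[B]$, formed in the graph $(B,E(B))$.

**Lemma 5.1.** *Let $\mathcal G'$ be a collection of partial orders on $\mathcal C_B$ that contains the restrictions of all members of $\mathcal G$. Then $r_B\le1+\operatorname{xc}\mathcal P(\mathcal G')$.*

*Proof.* Fix a row $(\alpha,\beta)$, and let $R$ be any partial order on $\mathcal C_B$. Each coordinate of $\sigma$ is a function of one successor set or one predecessor set of $R$. By Lemma 3.2, $\sigma(B)-1$ is an affine function of $p^R$. It is nonnegative for every $R$, so Theorem 2.1 applies. ∎

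Fix a real number $s\ge1$. Starting from the set of all $2n$ nodes, split by Theorem 4.1 every set that has more than $s$ nodes, and continue with the parts. Let $\mathcal T$ be the collection of sets that are split. Each final part $B$ satisfies $\log|\mathcal Z[B]|\le s|B|$. For each node, the logarithms of the successive size ratios add up to at most $\log(2n)$. Therefore
$$\log|\mathcal G|\le2ns+2c_0\,n\log(2n)+c_0\sum_{B\in\mathcal T}\log r_B .\tag{4}$$
Two members of $\mathcal T$ are either disjoint, or nested with sizes in a ratio of at least $3/2$.

### 5.1 Arbitrary collections

**Theorem 5.2.** *There is an absolute constant $c$ such that every nonempty collection $\mathcal G$ of partial orders on $n\ge2$ alternatives satisfies*
$$\log|\mathcal G|\le c\,n\Big(\sqrt{\log(1+\operatorname{xc}\mathcal P(\mathcal G))}+\log n\Big).$$
*In particular, $\operatorname{xc}\mathcal P(\mathcal G)\le2^{O(n)}$ implies $|\mathcal G|\le2^{O(n^{3/2})}$.*

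*Proof.* Let $L:=\log(1+\operatorname{xc}\mathcal P(\mathcal G))$. The polytope of the restrictions to $\mathcal C_B$ is a projection of $\mathcal P(\mathcal G)$, so $\log r_B\le L$ by Lemma 5.1. For each $k\ge0$, the members of $\mathcal T$ with $(3/2)^ks<|B|\le(3/2)^{k+1}s$ are disjoint. Hence
$$|\mathcal T|\le\frac{2n}s\sum_{k\ge0}(2/3)^k=\frac{6n}s.$$
Apply (4) with $s=\max\{1,\sqrt L\}$. ∎

**Example 5.3.** Let $2\le k\le n$. Divide $\mathcal C$ into a fixed sequence of blocks, all of size $k$ except possibly a smaller last one. Let $\mathcal G$ consist of the partial orders in which every alternative is preferred to all alternatives in later blocks.

A full block carries at least $2^{\lfloor k^2/4\rfloor}$ partial orders, because any set of pairs from one half of it to the other half is a partial order. So $\log|\mathcal G|=\Omega(nk)$. The choice from a menu depends only on the order within the first block that meets the menu. Hence $\mathcal P(\mathcal G)$ is an affine image of a product of simplices, one per block, and $\operatorname{xc}\mathcal P(\mathcal G)\le n2^{k^2}$. For $k=\lceil\sqrt n\,\rceil$, we get $2^{\Omega(n^{3/2})}$ preferences with $2^{O(n)}$ inequalities.

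### 5.2 Hereditary classes

In Example 5.3, the restriction to one block consists of all partial orders. A concise hereditary class must have small descriptions on small sets of alternatives too, and this forces a much stronger bound.

**Theorem 5.4.** *Let $\mathcal K$ be a hereditary class of partial orders.*

*(i) For an absolute constant $c$ and all $n\ge2$,*
$$\log|\mathcal K_n|\le c\,n\log n\,\Big(1+\max_{1\le k\le n}\frac{\log(1+x_{\mathcal K}(k))}k\Big).$$
*In particular, if $\mathcal K$ is concise, then $|\mathcal K_n|\le n^{O(n)}$.*

*(ii) For each $\varepsilon>0$ there is $\eta>0$, depending only on $\varepsilon$, such that the following holds. If $\log|\mathcal K_n|\ge n^{1+\varepsilon}$ for infinitely many $n$, then $x_{\mathcal K}(n)\ge|\mathcal K_n|^\eta$ for infinitely many $n$.*

*Proof.* We use (4) with $\mathcal G=\mathcal K_n$ and $s=1$. By heredity and Lemma 5.1, $r_B\le1+x_{\mathcal K}(|\mathcal C_B|)$, where $|\mathcal C_B|\le\min\{|B|,n\}$.

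(i) Let $\omega$ be the maximum in the statement. Then $\log r_B\le\omega|B|$. Each node lies in $O(\log n)$ members of $\mathcal T$, so the sum in (4) is $O(\omega\,n\log n)$.

(ii) Write $h(k):=\log|\mathcal K_k|$, and set
$$c_\varepsilon:=2\sum_{j\ge0}\big(2\,(2/3)^j\big)^{\varepsilon/2},\qquad\eta:=\frac1{2c_0c_\varepsilon}.$$
If the conclusion fails, then $\log(1+x_{\mathcal K}(k))\le\eta h(k)+O(1)$ for all $k$. The ratio $h(k)/k^{1+\varepsilon/2}$ is unbounded. So there are arbitrarily large $n$ with $h(n)\ge n^{1+\varepsilon/2}$ and
$$h(k)\le h(n)\,(k/n)^{1+\varepsilon/2}\quad\text{for all }k\le n.$$

Take such an $n$. The members of $\mathcal T$ obtained after $j$ successive splittings are disjoint and have at most $2n(2/3)^j$ nodes. Thus $\sum_{B\in\mathcal T}(|B|/n)^{1+\varepsilon/2}\le c_\varepsilon$. As $|\mathcal T|\le2n$, inequality (4) gives
$$h(n)\le\tfrac12h(n)+O(n\log n),$$
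a contradiction for large $n$. ∎

Linear orders show that the bound $n^{O(n)}$ cannot be lowered. In (ii), listing the preferences always gives $x_{\mathcal K}(n)\le|\mathcal K_n|$, so for infinitely many $n$ the list is optimal up to a fixed power.

**Remark 5.5.** The inequalities in Lemma 5.1 hold for all partial orders. Theorems 5.2 and 5.4 therefore remain true when each multiple choice polytope is replaced by any polytope lying between it and the polytope of all partial orders.

**Remark 5.6.** Theorem 5.2 needs transitivity. Split $\mathcal C$ into halves $A$ and $A'$, fix a linear order on each, and add an arbitrary subset of $A\times A'$. This gives $2^{n^2/4}$ acyclic relations. The choice from $S$ depends only on the predecessor set of the best element of $S\cap A'$, if there is one. The predictions are thus an affine image of a product of $n/2$ simplices, each with $2^{n/2}$ vertices.

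## 6 Disjoint Unions of Partial Orders

A second obstruction applies even to classes with $n^{O(n)}$ members. It arises when two groups of alternatives are mutually incomparable. We adapt the matrix used by Fiorini et al. (2015) and Kaibel and Weltge (2015).

Let $\mathcal C$ be the disjoint union of $A=\{1,\dots,k\}$ and a copy $A'=\{1',\dots,k'\}$. Primes denote the copies of subsets of $A$ and of partial orders on $A$. Given a collection $\mathcal G$ on $\mathcal C$, let $\mathcal D$ be the set of partial orders $G$ on $A$ with $G+G'\in\mathcal G$.

**Lemma 6.1.** *The points $p^{G+G'}$, for $G\in\mathcal D$, are the vertices of a face of $\mathcal P(\mathcal G)$. For any $i,j\in A$, every function of the pair $(Gi,Gj)$ agrees on these vertices with an affine function.*

*Proof.* The equations $p(\{i,j'\},\{i,j'\})=1$, for $i,j\in A$, define a face. Its vertices come from the orders $R$ with no comparable pair between $A$ and $A'$. For such $R$, and for $S_1\subseteq A\setminus\{i\}$ and $S_2\subseteq A'\setminus\{j'\}$,
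$$[Ri\cap S_1=\varnothing]\,[Rj'\cap S_2=\varnothing]=\sum_{T\ni i,\,j'}p^R(T,S_1\cup S_2\cup\{i,j'\}).$$
By Möbius inversion, every function of $(Ri,Rj')$ is affine on these vertices. In particular, so is the number of $i$ with $Ri'\ne(Ri)'$. This function is nonnegative, and its zero set is the required face. There $Rj'$ is the copy of $Gj$, which gives the second assertion. ∎

**Proposition 6.2.** *We have $1+\operatorname{xc}\mathcal P(\mathcal G)\ge|\mathcal D|^{1/4}/3^k$.*

*Proof.* Assume $\mathcal D\ne\varnothing$. Encode each $G\in\mathcal D$ by the word $(G1,\dots,Gk)$ of its predecessor sets, and consider the tree of prefixes of these words.

We prune the tree for $i=k,k-1,\dots,1$ in turn. Classify the remaining words by $\lfloor\log t\rfloor$, where $t$ is the number of children of their prefix of length $i-1$. Since $\sum_{j\ge0}2^{-j-1}=1$, some value $d_i$ is shared by a proportion at least $2^{-d_i-1}$ of the words. Keep only these words. This step removes whole subtrees, so it does not alter the numbers of children secured earlier.

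In the final tree, each prefix of length $i-1$ has at least $2^{d_i}$ and fewer than $2^{d_i+1}$ children. With $d:=\sum_id_i$, the number of remaining words lies between $2^{-d-k}|\mathcal D|$ and $2^{d+k}$. Hence $|\mathcal D|\le4^{d+k}$.

Choose independent, uniformly random mappings $\varphi_i$ from the subsets of $A$ to $\{0,1\}^{d_i}$. Set
$$b(G):=(\varphi_1(G1),\dots,\varphi_k(Gk))\in\{0,1\}^d .$$
To reach a given vector of $\{0,1\}^d$, descend the final tree one level at a time. At level $i$, a child with the required value of $\varphi_i$ exists with conditional probability at least $1-(1-2^{-d_i})^{2^{d_i}}>1/2$. So the vector lies in $b(\mathcal D)$ with probability at least $2^{-k}$. There are $3^d$ pairs $(a,b)$ of vectors in $\{0,1\}^d$ with $a\cdot b=0$. Fix the mappings so that at least $3^d/2^k$ of them have $b\in b(\mathcal D)$.

For $a\in\{0,1\}^d$, the quantity $(1-a\cdot b(G))^2$ is a sum of functions of pairs $(Gi,Gj)$. By Lemma 6.1 and Theorem 2.1, the matrix with entries $(1-a\cdot b)^2$, for $b\in b(\mathcal D)$, has nonnegative rank at most $1+\operatorname{xc}\mathcal P(\mathcal G)$. The supports of its rank-one terms cover the pairs with $a\cdot b=0$ and avoid those with $a\cdot b=1$. Theorem 2.2 yields
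$$1+\operatorname{xc}\mathcal P(\mathcal G)\ge\frac{3^d}{2^{k+d}}=\frac{(3/2)^{d+k}}{3^k}\ge\frac{|\mathcal D|^{1/4}}{3^k}.\qquad∎$$

**Corollary 6.3.** *Let $\mathcal K$ be a hereditary class that is closed under disjoint unions and contains $\mathbf 2$. Then $\log x_{\mathcal K}(n)=\Theta(\log|\mathcal K_n|)$. For the class of all partial orders, $x_{\mathcal K}(n)=2^{\Theta(n^2)}$.*

*Proof.* Adding an isolated alternative shows that $x_{\mathcal K}(n)$ and $|\mathcal K_n|$ are nondecreasing. Let $k:=\lfloor n/2\rfloor$. Disjoint unions of chains with at most two elements give $|\mathcal K_k|\ge\lfloor k/2\rfloor!$. So Proposition 6.2 implies $x_{\mathcal K}(n)\ge|\mathcal K_k|^{1/5}$ for large $n$.

Split the alternatives into five nearly equal blocks. An order is determined by its restrictions to the ten unions of two blocks, and for large $n$ each union has at most $k$ elements. Thus $|\mathcal K_n|\le|\mathcal K_k|^{10}$, which proves the lower bound. The upper bound is $x_{\mathcal K}(n)\le|\mathcal K_n|$. Finally, the number of all partial orders lies between $2^{\lfloor n^2/4\rfloor}$ and $2^{n^2}$. ∎

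The corollary covers, for instance, the intersections of $t$ linear orders for any fixed $t\ge2$, that is, Pareto choice with $t$ criteria.

## 7 Consequences for Classes with One Forbidden Suborder

**Theorem 7.1.** *Let $H$ be a finite partial order with at least two elements, and let $\mathcal K$ be the class of $H$-free partial orders. Then $\mathcal K$ is concise if and only if $H$ is isomorphic to a suborder of $\mathbf 2+\mathbf 2$. Otherwise $x_{\mathcal K}(n)\ge2^{\Omega(n\log n)}$.*

*Proof.* The suborders in question are $\mathbf 2$, $\mathbf 1+\mathbf 1$, $\mathbf 2+\mathbf 1$ and $\mathbf 2+\mathbf 2$. For the first, the polytope is a point. The others are covered by Proposition 3.1.

Let $H$ be any other order, and take $n=2k$ and $\mathcal G=\mathcal K_n$ in Section 6. There are two cases.

1. $H$ is not a disjoint union of at most two chains. Then $L+L'$ is $H$-free for every linear order $L$ on $A$. So $|\mathcal D|\ge k!$.
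2. $H$ is such a union. One of its chains then has at least three elements, so every order without a three-element chain is $H$-free. So $|\mathcal D|\ge2^{\lfloor k^2/4\rfloor}$.

In both cases Proposition 6.2 gives the bound for even $n$.

For odd $n$, note that every $H$-free order extends by one alternative. If $H$ has no isolated element, add an isolated alternative. Otherwise, add an alternative preferred to all others. Hence $x_{\mathcal K}(n+1)\ge x_{\mathcal K}(n)$. ∎

A polytope can have large extension complexity and still admit an efficient membership test. Under the Exponential Time Hypothesis (ETH), which says that 3-satisfiability requires time exponential in the number of variables, this does not happen here. Cygan et al. (2017) prove from ETH that no algorithm decides in time $2^{O(t)}$ whether one $t$-node graph is isomorphic to a subgraph of another $t$-node graph.

**Proposition 7.2.** *Assume ETH. In Theorem 7.1, if $\mathcal K$ is not concise, then no algorithm decides whether a rational point belongs to $\mathcal P(\mathcal K_n)$ in time polynomial in the encoding length of the point.*

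*Proof.* We construct a face $\mathcal Q$ whose vertices encode the permutations $\tau$ of $\{1,\dots,t\}$. In Case 1 above, take $k=t$, restrict $G$ to linear orders, and let $\tau(i):=|Gi|+1$. In Case 2, take $k=2t$ and restrict $G$ to the orders $\{(t+\tau(i),i):1\le i\le t\}$.

Each restriction is a conjunction of conditions on pairs of predecessor sets. The number of violated conditions is affine by Lemma 6.1, so we obtain a face $\mathcal Q$. In both cases $\tau(i)$ is a function of $Gi$. Given two graphs on $\{1,\dots,t\}$, the number of edges of the first that $\tau$ maps to edges of the second is therefore affine on $\mathcal Q$. Its coefficients are computable in time $2^{O(t)}$.

The vertices of $\mathcal Q$ form one orbit under the simultaneous permutations of $1,\dots,t$ and of their copies. Start from one vertex, and adjoin images under transpositions as long as the affine hull grows. In time $2^{O(t)}$ this gives an affine basis consisting of vertices of $\mathcal Q$. In the associated coordinates, $\mathcal Q$ contains the standard simplex. By Cramer's rule, it lies in a ball whose radius has $2^{O(t)}$ binary digits.

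On this affine hull, a membership test for $\mathcal P(\mathcal K_n)$ is one for $\mathcal Q$. For a convex body with given inner and outer balls, a membership oracle allows linear optimization in time polynomial in the input length and in the number of digits of precision (Grötschel, Lovász and Schrijver, 1988, Section 4.3). A polynomial-time test would thus compute the integer maximum of our function in time $2^{O(t)}$. This decides subgraph isomorphism, contrary to the result of Cygan et al. ∎

**Remark 7.3.** Theorem 7.1 does not cover classes defined by several forbidden suborders, such as semiorders. For those classes, Theorem 5.4 and Proposition 6.2 give only necessary conditions for conciseness.
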